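\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\hp}{\hat\pi_{sc}}

\begin{document}

\title{Estimating the Proportion of Signal Variables\\ Without Knowing the Covariance Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower confidence bounds for the proportion of signals among dependent test statistics are usually calibrated with the joint null distribution, and the best bound changes with the correlation matrix. We show that for Gaussian noise the calibration can be read from the data. We construct one estimator from the histogram of a single vector of $p$ statistics. It is a finite-sample lower confidence bound for every correlation matrix and for arbitrary signals. At every correlation matrix and every sparsity level, it needs a signal intensity at most $O(\sqrt{\log\log p})$ above the critical level of the whole Meinshausen--Rice family with known covariance. Under equal correlation it needs strictly less. The result rests on a new inequality for arbitrary Gaussian vectors: the realized error of the empirical distribution beyond one threshold bounds its error beyond higher thresholds, with a Gaussian rate of decay. The inequality also gives a global test that is valid under every correlation matrix and attains the Ingster--Donoho--Jin boundary under weak dependence.
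\end{abstract}

\section{Introduction}

Suppose that a fraction $\pi$ of $p$ test statistics carry signals. It is often possible to count the signals even when they are too weak to be located. \citet{MR06} do this by comparing the number of statistics beyond a threshold with a confidence band for the number that noise would produce. Under dependence, the width of the band depends on the correlation matrix $\Sigma$, and it can change by a power of $p$.

\citet{Jeng23} extended this family of estimators to arbitrary covariance dependence, with the aim of finding a universal estimator. She measured dependence by the mean absolute correlation (MAC), found that the best shape of the band changes with MAC, and proposed the larger of two estimators. \citet{BJ25} determined the phase diagram of that proposal and improved it by removing principal factors of a known $\Sigma$. These methods need the joint null distribution. The related methods of \citet{MB05} and \citet{BNR20} adapt to dependence by permuting individual-level data. When only the $z$-values are available, one can use a band that holds for all $\Sigma$, such as the one implied by the Gaussian Simes bound of \citet{Wei26}. Such a band is at least as wide as the expected noise count, so it only counts signals that stand clear of the noise.

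We show that neither the joint null distribution nor a choice of band is needed. Signals add about the same amount to the exceedance count at every threshold below their intensity. We prove that Gaussian noise cannot do this, whatever its correlation. With high probability, its discrepancy from the nominal count falls by a large factor whenever the threshold rises by a multiple of $\sqrt{\log\log p}$. Any discrepancy that persists is therefore due to signals. This leads to an estimator that is valid for all $\Sigma$ and matches, at each individual $\Sigma$, the best band designed for that $\Sigma$.

The idea that a histogram reveals its own correlation effect is due to \citet{Efron07}, who used central counts to correct tail counts in a one-parameter approximation. \citet{Sch10} and \citet{SS18} developed it through Hermite expansions. Limit theorems and upper bounds for the empirical distribution of correlated Gaussian variables appear in \citet{AS15}, \citet{DR16} and \citet{HS23}. These results are based on averages over the whole correlation matrix, which can greatly overstate the typical size of a tail count. We need matching upper and lower bounds in probability. We obtain them from the Frobenius norm of $\Sigma$ restricted to the variables that exceed the threshold.

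Section \ref{sec:method} states the inequalities and the estimator. Section \ref{sec:examples} derives phase diagrams and shows that joint normality is essential. Section \ref{sec:test} gives the application to testing, and Section \ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Method and Theory}\label{sec:method}

Let $W\sim N_p(0,\Sigma)$, where $\Sigma$ is any correlation matrix, possibly singular. The indices are split into nonrandom sets $I_0$ (noise) and $I_1$ (signals), and $\pi=|I_1|/p$. We observe one vector $Z$ with
\begin{equation}\label{model}
Z_j=W_j,\qquad j\in I_0 .
\end{equation}
The signal variables are arbitrary and may depend on $W$. Their strength is described by
\[
S(t)=p^{-1}\#\{j\in I_1:|Z_j|>t\}.
\]
For illustration we use the shift model
\begin{equation}\label{shift}
Z_j=W_j+A\cdot 1\{j\in I_1\},\qquad A>0.
\end{equation}
An estimator is consistent if its ratio to $\pi$ tends to one in probability.

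Write $u(t)=2\bar\Phi(t)$ and $N(t;z)=\#\{j:|z_j|>t\}$. The letter $C$ denotes absolute constants, which may change from line to line. Throughout, $\epsilon$ is an error level and
\[
0<\epsilon\le 1/4,\qquad \log p\le 1/\epsilon,\qquad L=\sqrt{\log(1/\epsilon)} .
\]
Asymptotic statements take $\epsilon=1/\log p$, so that $L=\sqrt{\log\log p}$.

\subsection{The family of estimators with known covariance}

For a positive non-increasing function $\delta$ and a number $c>0$, \citet{Jeng23} considers
\[
V_\delta=\sup_{t>0}\frac{|N(t;W)/p-u(t)|}{\delta(t)},\qquad
\hat\pi_{\delta,c}=\sup_{t>0}\frac{N(t;Z)/p-u(t)-c\,\delta(t)}{1-u(t)},
\]
where $c$ bounds an upper quantile of $V_\delta$. We only require $P(V_\delta>c)\le1/2$, and we allow $\delta$ and $c$ to depend on $\Sigma$, on $\pi$ and on the signal distribution. For $\lambda\in\mathbb R$ and $t\ge0$, define the tail discrepancy
\[
K_\lambda(t;z)=\sup_{x\ge t}\,|N(x;z)-\lambda u(x)| .
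\]
For $\pi>0$, define the critical thresholds
\begin{equation}\label{tau}
\tau_\lambda=\tau_\lambda(\Sigma,\pi)=\inf\big\{t\ge0:\ P\{K_\lambda(t;W)\le p\pi\}\ge 1/2\big\},\qquad\lambda\in\{0,p\}.
\end{equation}

Jeng's general consistency theorem (Theorem 2.1 of the first arXiv version) asks that the signals lie beyond a threshold $t$ with $c\,\delta(t)\ll\pi$. Every such $t$ is at least $\tau_p$, because $V_\delta\le c$ implies $K_p(t;W)\le pc\,\delta(t)$. So $\tau_p$ is a benchmark for the whole family at the given $\Sigma$. Theorem \ref{thm:converse} below shows that it limits the estimators themselves, and not only this sufficient condition.

\subsection{Effect of dependence on the tail discrepancy}

In place of MAC we use the local quantity
\[
H(t;z)=\Big(\sum_{i,j}\Sigma_{ij}^2\,1\{|z_i|>t,\ |z_j|>t\}\Big)^{1/2},\qquad t\in\mathbb R .
\]
Let $h(t)$ be the smallest median of $H(t;W)$. The first theorem says that $h$ gives the size of the tail fluctuations for every $\Sigma$, up to logarithmic factors and a small shift of the threshold.

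\begin{theorem}\label{thm:size}
There is an absolute constant $C$ such that the following hold for every $\Sigma$.

(a) For every $t\ge1$ there is a nonrandom number $\lambda_t$ such that
\[
P\big\{K_{\lambda_t}(t;W)>\epsilon^{-C}h(t-CL)\big\}\le\epsilon .
\]

(b) For every $t\ge0$ and every nonrandom measurable function $b$,
\[
P\Big\{\sup_{x\ge t}|N(x;W)-b(x)|<\epsilon^{C}h(t+CL)\Big\}\le\epsilon .
\]
\end{theorem}

Part (b) says that strongly dependent noise is unlikely to look well behaved by accident. The observed discrepancy therefore bounds $h$ from above, and by part (a), $h$ controls the fluctuations at higher thresholds. Eliminating $h$ gives an inequality in which $\Sigma$ does not appear.

\begin{theorem}\label{thm:self}
There is an absolute constant $C$ such that, for every $\Sigma$, every $\lambda\in\mathbb R$ and all $s,y\ge0$,
\[
P\Big\{K_\lambda\big(\sqrt{s^2+y^2}+CL;\,W'\big)>\epsilon\, e^{-y^2/4}\,K_\lambda(s;W)\Big\}\le\epsilon .
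\]
Here $W'$ is any $N_p(0,\Sigma)$ vector on the same probability space as $W$. In particular, $W'$ may equal $W$ or be independent of it.
\end{theorem}

Under independence, $K_p(t;W)$ has order $\sqrt{p\,u(t)}$ as long as $p\,u(t)$ is large. Hence the constant $1/4$ in the exponent cannot be increased. Dependence can inflate the discrepancy by a power of $p$, but it cannot slow its decay.

\subsection{A self-calibrated estimator}

Let $\Delta\ge C_*L$, where $C_*$ is a sufficiently large absolute constant. Let $\mathbb T$ be the set of integers in $[0,\sqrt{2\log(2p)}+1]$. Define
\begin{equation}\label{est}
\hp=\max_{\lambda\in\{0,p\}}\ \max_{s\in\mathbb T}\ \frac{\big\{K_\lambda(s+2\Delta;Z)-\epsilon\,K_\lambda(s+\Delta;Z)\big\}_+}{(1+\epsilon)\,p}.
\end{equation}
This estimator uses only the sorted values of $|Z_j|$ and requires no simulation. Asymptotic statements take $\Delta=C_*\sqrt{\log\log p}$. The following is our main result.

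\begin{theorem}\label{thm:main}
Consider model (\ref{model}) with any $\Sigma$ and any signal variables. Then
\[
P(\hp\le\pi)\ge1-\epsilon .
\]
If $\pi>0$ and $\tau=\min\{\tau_0,\tau_p\}$, then also
\[
P\big\{\hp\ge S(\tau+3\Delta)-4\epsilon\pi\big\}\ge1-\epsilon .
\]
\end{theorem}

So $\hp$ counts essentially all signals beyond $\tau+3\Delta$. In the other direction, the family with known covariance does not count signals below $\tau_p-2\Delta$.

\begin{theorem}\label{thm:converse}
Consider model (\ref{model}) with $\pi>0$ and $\tau_p\ge2\Delta+1$. For every positive non-increasing $\delta$ and every $c$ with $P(V_\delta>c)\le1/2$,
\[
P\big\{\hat\pi_{\delta,c}>\tfrac32\,S(\tau_p-2\Delta)\big\}\le P\{V_\delta>(1-\epsilon)c\}.
\]
\end{theorem}

The right side is the probability that pure noise leaves the band after the band is narrowed by the factor $1-\epsilon$. We call $(\delta,c)$ \emph{regular} if this probability is at most $1/2$. For example, the $0.9$ quantile of $V_\delta$ is regular unless it lies within a factor $1-\epsilon$ of the median. Any admissible $c$ becomes regular after division by $1-\epsilon$.

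\begin{corollary}\label{cor:oracle}
Consider model (\ref{shift}) along any sequence of $(\Sigma,I_1,A)$ with $p\to\infty$ and $\pi>0$. If some sequence of regular estimators $\hat\pi_{\delta,c}$ is consistent at intensity $A$, then $\hp$ is consistent at every intensity of at least $A+7C_*\sqrt{\log\log p}$.
\end{corollary}

The intensities of interest for sparse signals have order $\sqrt{\log p}$, so this loss does not change the phase diagram. The comparison holds for each sequence of correlation matrices, and not only for the worst one in a class.

\section{Phase Diagrams}\label{sec:examples}

In this section we use model (\ref{shift}) with
\[
\pi=p^{-\gamma+o(1)},\qquad A=\sqrt{2r\log p},\qquad 0<\gamma<1,\quad r>0 .
\]
The MAC level is $\bar\rho_\Sigma=p^{-2}\sum_{i,j}|\Sigma_{ij}|$.

\subsection{Comparison with existing methods}

Suppose $\bar\rho_\Sigma=p^{-\eta}$ with $\eta\in[0,1]$. \citet[Proposition 3.1]{BJ25} show that the discretized estimator of \citet{Jeng23}, with bounding sequences computed from the known MAC level, has consistency boundary
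\[
r_*(\gamma,\eta)=\min\{\gamma,\ (2\gamma-\eta)_+\}.
\]
The new estimator reaches this boundary without knowing $\eta$, and it can go below it.

\begin{proposition}\label{prop:examples}
The estimator $\hp$ is consistent in each of the following cases, where $\rho\in(0,1)$ is fixed.

(a) Arbitrary dependence: $p^{-2}\sum_{i,j}\Sigma_{ij}^2\le p^{-\eta+o(1)}$ and $r>r_*(\gamma,\eta)$. The condition on $\Sigma$ holds whenever $\bar\rho_\Sigma\le p^{-\eta+o(1)}$.

(b) Block correlation: $\Sigma$ is block diagonal, with blocks of size at most $p^{1-\eta}$ and correlation $\rho$ within blocks, and $r>\max\{2\gamma-1,\ (1+\rho)(\gamma-\eta/2)\}$.

(c) Equal correlation: $\Sigma_{ij}=\rho$ for $i\ne j$, and $r>(1-\rho)\gamma$. For this $\Sigma$, no regular $\hat\pi_{\delta,c}$ is consistent when $r<\gamma$.
\end{proposition}

For autoregressive correlation with a fixed coefficient, (a) gives the condition $r>(2\gamma-1)_+$ that \citet{MR06} obtained under independence. For equal correlation $0.5$, one of the settings simulated by Jeng, (c) halves the value of $r$ that the family requires.

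\subsection{Optimality and the role of joint normality}

Fix $\alpha<1/2$. Call an estimator $\tilde\pi$ valid for a law of $W$ if $P(\tilde\pi>\pi)\le\alpha$ in model (\ref{model}) for all $I_1$ and all signal variables.

\begin{proposition}\label{prop:lower}
(a) Let $r<r_*(\gamma,\eta)$. There is a sequence of matrices with $p\to\infty$ and $\bar\rho_\Sigma\le p^{-\eta}$ such that every estimator that is valid for $N_p(0,\Sigma)$ is inconsistent for some signal sets with $\pi\sim p^{-\gamma}$.

(b) Let $r<\gamma$. Every estimator that is valid for all laws with $N(0,1)$ marginals is inconsistent under independent Gaussian noise, for some signal sets with $\pi\sim p^{-\gamma}$.
\end{proposition}

By (a), $\hp$ attains the minimax boundary of all MAC classes at once, among all lower confidence bounds that allow arbitrary signals. Weaker signals can be counted if their distribution is restricted \citep{CJL07}. By (b), Theorem \ref{thm:main} has no analogue under marginal assumptions alone.

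\section{Application to Global Testing}\label{sec:test}

Under independence and for $1/2<\gamma<1$, signals can be detected when $r$ exceeds
\[
r_0(\gamma)=\begin{cases}\gamma-1/2,&\gamma\le3/4,\\ (1-\sqrt{1-\gamma})^2,&\gamma>3/4,\end{cases}
\]
and not when $r<r_0(\gamma)$ \citep{Ing97,DJ04}. Higher criticism attains this boundary, but its null distribution depends on $\Sigma$. The Bonferroni test is valid for every $\Sigma$, but it misses the boundary when $\gamma<3/4$.

Theorem \ref{thm:self} gives a test with both properties. In effect, it divides higher criticism by the Kolmogorov--Smirnov statistic $K_p(0;Z)$. Reject the hypothesis $\pi=0$ if
\begin{equation}\label{test}
K_p(y+\Delta;Z)>e^{-y^2/4}K_p(0;Z)\quad\text{for some }y\in\mathbb T .
\end{equation}

\begin{theorem}\label{thm:test}
The test (\ref{test}) has level at most $\epsilon$ for every $\Sigma$. In the setting of Section \ref{sec:examples}, its power tends to one if $1/2<\gamma<1$, $r>r_0(\gamma)$ and $\|\Sigma\|_{op}=p^{o(1)}$.
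\end{theorem}

\section{Conclusion and Discussion}\label{sec:discussion}

One histogram of Gaussian statistics contains the information needed to calibrate a lower bound for the signal proportion. A single estimator that never sees $\Sigma$ matches every regular member of the family with known covariance, at every $\Sigma$, up to an additive $O(\sqrt{\log\log p})$ in signal intensity.

There are several limits to this result. The constant $C_*$ from our proof is large and has not been optimized, and we make no claim about performance at moderate $p$. The choice $\Delta=\log\log p$ avoids the constant, is valid for all large $p$ uniformly in $\Sigma$, and gives the same phase diagrams. We do not know whether the $\sqrt{\log\log p}$ loss is necessary, or whether regularity can be dropped from Corollary \ref{cor:oracle}. The proof uses exact joint normality and known null variances. Finally, the comparison at each $\Sigma$ is with the family $\hat\pi_{\delta,c}$. Methods that use a known $\Sigma$ to transform the data, as in \citet{BJ25}, can do better for particular matrices.

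\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

Write $W_j=\langle v_j,g\rangle$, where $g\sim N_p(0,I)$ and the $v_j$ are unit vectors with $\langle v_i,v_j\rangle=\Sigma_{ij}$. We drop the argument $W$ from $N$, $K_\lambda$ and $H$ when it is clear. We use four standard facts.

\begin{itemize}
\item[(G1)] If $P(g\in E)\ge1/2$, then $P\{\dist(g,E)\ge x\}\le\bar\Phi(x)$ for $x>0$ \citep{Bor75}.
\item[(G2)] For a Lipschitz map $U:\mathbb R^p\to\mathbb R^p$ with Jacobian $DU$, put $\mathcal DU=\langle g,U(g)\rangle-\mathrm{tr}\,DU(g)$. Then $\E(\mathcal DU)^2\le\E|U|^2+\E\|DU\|_F^2$ \citep[Proposition 1.3.1]{Nua06}.
\item[(G3)] If $Q$ is a nonzero polynomial in $g$ of degree at most two, then $P\{|Q|\le x(\E Q^2)^{1/2}\}\le C\sqrt x$ for $x>0$ \citep[Theorem 8]{CW01}.
\item[(G4)] The orthonormal Hermite polynomials $e_k$ satisfy $\E[e_k(W_i)e_l(W_j)]=\Sigma_{ij}^k1\{k=l\}$.
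\end{itemize}

For $a\in\mathbb R^p$ let
\[
\|a\|_\Sigma=\Big\|\sum_ja_jv_jv_j^\top\Big\|_F=\Big(\sum_{i,j}\Sigma_{ij}^2a_ia_j\Big)^{1/2}.
\]
This is a seminorm, and $\|a\|_\Sigma\le\|a'\|_\Sigma$ if $|a_j|\le a'_j$ for all $j$.

For $x\ge0$ we have $u(x)\le e^{-x^2/2}$ and $u(x+1)\le e^{-x}u(x)$. In particular, $\bar\Phi(2L)\le\epsilon^2/2$. Put $T_0=\sqrt{2\log(2p)}\le2/\sqrt\epsilon$. Since $p\,u(T_0)\le1/2$, we have $P\{N(T_0)=0\}\ge1/2$. Hence $h(T_0)=0$ and $\tau_0,\tau_p\le T_0$. The function $h$ is non-increasing, and the nonzero values of $H$ and $h$ are at least one.

\subsection{Concentration and decay of $H$}

\begin{lemma}\label{lem:H}
For $t\in\mathbb R$ and $x>0$,
\begin{equation}\label{Hconc}
P\{H(t+x)>h(t)\}\le\bar\Phi(x),\qquad P\{H(t-x)<h(t)\}\le\bar\Phi(x).
\end{equation}
For $0\le s\le t$,
\begin{equation}\label{Hdecay}
h(t+5)\le3\,e^{-(t^2-s^2)/4}\,h(s).
\end{equation}
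\end{lemma}

\noindent\emph{Proof.} Moving $g$ by less than $x$ moves every $W_j$ by less than $x$. So (\ref{Hconc}) follows from (G1), applied to the sets $\{H(t)\le h(t)\}$ and $\{H(t)\ge h(t)\}$.

For (\ref{Hdecay}), put $y=\sqrt{t^2-s^2}$ and $t'=\{(s+4)^2+(y+2)^2\}^{1/2}\le t+5$. Let $\tilde W$ be an independent copy of $W$. Then
\[
X=\frac{(s+4)W+(y+2)\tilde W}{t'},\qquad X'=\frac{(y+2)W-(s+4)\tilde W}{t'}
\]
are independent $N_p(0,\Sigma)$ vectors. Call $j$ good if $|W_j|>t'$ and $|\tilde W_j|\le2$. A good index satisfies $|X_j|>s+2$ and $|X'_j|>y$. Let $\Gamma$ be the sum of $\Sigma_{ij}^2$ over pairs of good indices.

Given $W$, the nonnegative variable $H(t';W)^2-\Gamma$ has mean at most $2u(2)H(t';W)^2$. So $\Gamma\ge H(t';W)^2/2$, except with probability $4u(2)<0.19$. Also
\[
\Gamma\le\sum_{i,j}\Sigma_{ij}^2\,1\{|X_i|>s+2,\ |X_j|>s+2\}\,1\{|X_i'|>y\}.
\]
By Markov's inequality given $X$, this is at most $4u(y)H(s+2;X)^2$, except with probability $1/4$. By (\ref{Hconc}), $H(s+2;X)\le h(s)$, except with probability $\bar\Phi(2)<0.03$.

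The three exceptional probabilities sum to less than $1/2$, while $P\{H(t';W)\ge h(t')\}\ge1/2$. So all four events occur at some outcome, and $h(t')^2\le8u(y)h(s)^2$. This implies (\ref{Hdecay}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:size}(a)}

Put $s=t-1$, $a=2L+8$ and $h_0=h(s-a-17)$. Define the following sets of values of $g$:
\[
E=\{H(s-a-17)\le h_0\},\qquad B=\{\dist(\cdot,E)<a+17\}.
\]
Then $P(g\in E)\ge1/2$, and $H(s)\le h_0$ on $B$. All second moments below are restricted to $B$.

\medskip\noindent\emph{Step 1: a local Poincar\'e inequality.} We localize the rotation argument of Maurey and Pisier \citep{Pis86}. Let $g'$ be an independent copy of $g$, and let $g_\theta=g\cos\theta+g'\sin\theta$ for $0\le\theta\le4$. This path passes through $g$, $g'$ and $-g$. For each $\theta$, the vector $g_\theta$ and its derivative in $\theta$ are independent and standard normal. Integration along the path and the Cauchy--Schwarz inequality give
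\begin{equation}\label{path}
\E\big[|U(g_\theta)-U(g)|^2\,1\{\text{the path lies in }B'\}\big]\le16\,\E\big[\|DU(g)\|_F^2\,1_{B'}(g)\big]
\end{equation}
for every Lipschitz map $U$, Borel set $B'$ and $\theta\in[0,4]$.

For a set $E'$ of probability at least $1/2$, let $d_{E'}=\sup_\theta\dist(g_\theta,E')$. By (G1), $\E\,\dist(g,E')\le0.4$. The derivative of $\dist(g_\theta,E')$ in $\theta$ has mean absolute value at most $0.8$. Hence $\E d_{E'}\le4$. Since $d_{E'}$ is 1-Lipschitz in $(g,g')$, Markov's inequality and (G1) give
\begin{equation}\label{stay}
P(d_{E'}>8+2L)\le\epsilon^2/2 .
\end{equation}

Let $E_1=\{g:P(d_E>16\mid g)\le1/2\}$. As $P(d_E>16)\le1/4$, the set $E_1$ has probability at least $1/2$. Put
\[
G_0=\{\dist(\cdot,E_1)<a\},\qquad G=\{\dist(\cdot,E_1)<a+1\}.
\]
Moving $g$ by less than $a+1$ moves the whole path by less than $a+1$. So for every $g\in G$, the path lies in $B$ with conditional probability at least $1/2$. In particular $G\subset B$. If $U$ is odd, then (\ref{path}) with $g_\theta=-g$ gives
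\begin{equation}\label{poinc}
\E[|U|^21_G]\le8\,\E[\|DU\|_F^21_B].
\end{equation}
Let $\chi=\min\{1,(a+1-\dist(\cdot,E_1))_+\}$. This function is 1-Lipschitz, equals one on the open set $G_0$, and vanishes outside $G$. For a bounded odd Lipschitz map $U$, apply (G2) to $\chi U$ and then use (\ref{poinc}):
\begin{equation}\label{div}
\E[(\mathcal DU)^21_{G_0}]\le\E\big[(3|U|^2+2\|DU\|_F^2)1_G\big]\le26\,\E[\|DU\|_F^21_B].
\end{equation}

\medskip\noindent\emph{Step 2: the tail has Gaussian shape.} At level $k$, divide $(s,\infty)$ into $2^k$ left-open intervals of equal Gaussian measure. For such an interval $I$ and for $x\ge0$, put
\[
f_I(x)=1\{x\in I\}-2^{-k}1\{x>s\},\qquad \psi_I(x)=\frac1{\phi(x)}\int_x^\infty f_I(y)\phi(y)\,dy .
\]
The function $\psi_I$ vanishes on $[0,s]$, and we extend it to an odd function. It is bounded and solves Stein's equation $x\psi_I(x)-\psi_I'(x)=f_I(|x|)$ almost everywhere. Within one level, $\sum_I|f_I|\le2$. Since $x\bar\Phi(x)\le\phi(x)$, it follows that $\sum_I|\psi_I'(x)|\le4\cdot1\{|x|>s\}$ almost everywhere.

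Let $U_I=\sum_j\psi_I(W_j)v_j$, which is odd in $g$. Because $|v_j|=1$,
\[
\mathcal DU_I=\sum_jf_I(|W_j|)=:F_I,\qquad
\sum_I\|DU_I\|_F^2=\sum_{i,j}\Sigma_{ij}^2\sum_I\psi_I'(W_i)\psi_I'(W_j)\le16H(s)^2 .
\]
By (\ref{div}), $\E[1_{G_0}\sum_IF_I^2]\le416\,h_0^2$ at every level.

Let $J=\lceil\log_2p\rceil$ and $\Lambda=N(s)/u(s)$. If $x$ is an endpoint at level $J$, then $N(x)-\Lambda u(x)$ is a sum of at most one $F_I$ from each level. Between endpoints, the monotonicity of $N$ and $u$ adds an error of at most $2^{-J}N(s)$. Thus
\begin{equation}\label{chain}
\sup_{x\ge s}|N(x)-\Lambda u(x)|\le\sum_{k\le J}\Big(\sum_{I\text{ at level }k}F_I^2\Big)^{1/2}+2^{-J}N(s).
\end{equation}
The last term is at most $1\{N(s)>0\}\le H(s)$, which is at most $h_0$ on $G_0$. We have $J\le C/\epsilon$ and $P(g\notin G_0)\le\epsilon^2/2$. Markov's inequality now shows that, except with probability $3\epsilon^2/2$,
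\begin{equation}\label{shape}
\sup_{x\ge s}|N(x)-\Lambda u(x)|\le C\epsilon^{-3}h_0 .
\end{equation}

\medskip\noindent\emph{Step 3: replacing $\Lambda$ by a constant.} Let $\kappa$ be a translate of a fixed smooth probability density, with support in $(s,t)$. Put $F(g)=\int\kappa(x)N(x)\,dx$. This is a smooth even function of $g$. Its Hessian is $\sum_j\kappa'(|W_j|)v_jv_j^\top$, which has Frobenius norm at most $CH(s)$.

Applying (\ref{poinc}) to the odd map $\nabla F$ gives $\E[|\nabla F|^21_G]\le Ch_0^2$. Next apply (\ref{path}) to $F$ with $B'=G$ and $g_\theta=g'$, and apply (\ref{stay}) with $E'=E_1$. This gives
\[
P\{|F(g)-F(g')|>Ch_0/\epsilon\}\le3\epsilon^2/2 .
\]
By Fubini's theorem, there is a number $c_0$ such that $|F-c_0|\le Ch_0/\epsilon$, except with probability $3\epsilon^2/2$.

Let $\bar u=\int\kappa u\ge u(t)$ and $\lambda_t=c_0/\bar u$. With probability at least $1-3\epsilon^2\ge1-\epsilon$, both the last bound and (\ref{shape}) hold. On that event,
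\[
|\Lambda-\lambda_t|\,u(t)\le|\Lambda\bar u-F|+|F-c_0|\le C\epsilon^{-3}h_0,
\]
and hence $K_{\lambda_t}(t)\le C\epsilon^{-3}h_0$. Since $h_0=h(t-2L-26)$, $L\ge1$ and $\epsilon\le1/4$, part (a) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:size}(b)}

We may replace $\epsilon$ by a fixed power of itself, so we assume that $\epsilon$ is below a small absolute constant. Let $h_1=h(t+2+2L)$. If $h_1=0$, or if $b$ is unbounded on $[t,\infty)$, there is nothing to prove. So assume that $b$ is bounded there and that $h_1\ge1$, which implies $t+2\le T_0$. Put
\[
T=t+4L+11,\qquad \beta=\epsilon^{-2},\qquad \sigma=\epsilon^8,\qquad w(x)=\min\{1,e^{\beta(|x|-t-1)}\}.
\]

\medskip\noindent\emph{Step 1: a test function.} Let $f$ be the even function with $f(0)=f'(0)=0$ and the following second derivative. On $[0,T]$, $f''=w$. On $[T,T+2]$, $f''$ falls linearly from $1$ to $-1$. It stays at $-1$ until $f'=1/2$, rises linearly to $0$ over an interval of length one, and is zero afterwards.

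Then $0\le f'\le CL$ on $[0,\infty)$, $f'=0$ beyond $t+CL$, and $f(t)\le e^{-\beta}$. Also
\begin{equation}\label{fprop}
|f'''|\le\beta w\ \text{ a.e.},\qquad |f''(x)-w(x)|\le2\cdot1\{|x|>T\}.
\end{equation}
Let $F=\sum_jf(W_j)=\int_0^\infty f'(x)N(x)\,dx$ and $c_0=\int_t^\infty f'b$. Then
\begin{equation}\label{FtoK}
|F-c_0|\le CL^2\sup_{x\ge t}|N(x)-b(x)|+p\,e^{-\beta}.
\end{equation}
It remains to show that $F$ is rarely close to $c_0$.

\medskip\noindent\emph{Step 2: the Hessian does not cancel.} Write $W=Y+\sigma\xi$, where $Y=\sqrt{1-\sigma^2}\,W^0$ and $W^0,\xi$ are independent $N_p(0,\Sigma)$ vectors. Note that $\sigma^2(t+2)\le1$. By Lemma \ref{lem:H}, except with probability $\epsilon^2$,
\[
H(t+1;Y)\ge H(t+2;W^0)\ge h_1,\qquad H(T;Y)\le H(T;W^0)\le h(T-2L)\le h_1/4 .
\]
Fix such a $Y$. Let $\omega=\|w(Y)\|_\Sigma$, where functions act on each coordinate. Then $\omega\ge H(t+1;Y)\ge h_1$, and (\ref{fprop}) gives
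\[
\|f''(Y)\|_\Sigma\ge\omega-2H(T;Y)\ge\omega/2 .
\]

\medskip\noindent\emph{Step 3: anti-concentration.} For $\zeta\sim N(0,1)$, expand $f(y+\sigma\zeta)=\sum_ka_k(y)e_k(\zeta)$. Gaussian integration by parts gives
\[
\sqrt2\,a_2(y)=\sigma^2\,\E f''(y+\sigma\zeta),\qquad \sum_{k\ge3}a_k(y)^2\le\sigma^6\,\E f'''(y+\sigma\zeta)^2 .
\]
We have $w(y+z)\le w(y)e^{\beta|z|}$ and $\beta\sigma\le1$. So (\ref{fprop}) implies
\[
|\sqrt2\,a_2(y)-\sigma^2f''(y)|\le C\beta\sigma^3w(y),\qquad \sum_{k\ge3}a_k(y)^2\le C\beta^2\sigma^6w(y)^2 .
\]
Given $Y$, write $F-c_0=Q+R$, where $Q$ collects the terms of degree at most two in $\xi$. By (G4),
\[
\E(Q^2\mid Y)^{1/2}\ge\|a_2(Y)\|_\Sigma\ge\sigma^2\omega\,(1/2-C\beta\sigma)/\sqrt2\ge\sigma^2\omega/4 .
\]
Since $|\Sigma_{ij}|^k\le\Sigma_{ij}^2$ for $k\ge3$, the Cauchy--Schwarz inequality gives
\[
\E(R^2\mid Y)=\sum_{i,j}\sum_{k\ge3}\Sigma_{ij}^k\,a_k(Y_i)a_k(Y_j)\le C\beta^2\sigma^6\omega^2 .
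\]
By (G3), $|Q|>2\epsilon^4\sigma^2\omega$, except with conditional probability $C\epsilon^2$. By Markov's inequality, $|R|\le\epsilon^4\sigma^2\omega$, except with conditional probability $C\epsilon^4$. Hence $|F-c_0|\ge\epsilon^{20}h_1$ with probability at least $1-C\epsilon^2\ge1-\epsilon$.

Finally, $p\,e^{-\beta}\le\exp(\epsilon^{-1}-\epsilon^{-2})\le\epsilon^{20}h_1/2$. So on this event (\ref{FtoK}) gives $\sup_{x\ge t}|N(x)-b(x)|\ge\epsilon^{21}h_1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:self}}

Apply Theorem \ref{thm:size} with $\epsilon^2$ in place of $\epsilon$. Let $M=\epsilon^{-C}$ and $a=CL$ be the resulting factor and shift. For $i=0,1,\dots$, put
\[
s_0=s+a,\qquad x_i=s_0+i+a+5,\qquad q_i=e^{-\{(s_0+i)^2-s_0^2\}/4},\qquad R_i=3Mq_i\,h(s_0).
\]
By (\ref{Hdecay}), $Mh(x_i-a)\le R_i$. So there are nonrandom numbers $\ell_i$ such that the events
\[
E_i=\{K_{\ell_i}(x_i;W)\le R_i\}
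\]
have probability at least $1-\epsilon^2>1/2$. In particular $E_i\cap E_{i+1}$ is not empty. Evaluating $N(x_{i+1})$ at an outcome in this intersection gives
\[
|\ell_{i+1}-\ell_i|\,u(x_{i+1})\le2R_i .
\]
The nonrandom numbers $d_i=|\ell_i-\lambda|\,u(x_i)$ therefore satisfy
\[
d_{i+1}\le e^{-x_i}d_i+6Mq_i\,h(s_0).
\]
Let $D=d_0+12Mh(s_0)$. Then $d_1\le D$, and $e^{-x_i}\le q_i/(2q_{i-1})$ for $i\ge1$. By induction, $d_{i+1}\le Dq_i$ for all $i\ge0$.

Fix $i$. Except with probability $3\epsilon^2\le\epsilon$, the following three bounds hold together:
\[
h(s_0)\le MK_\lambda(s;W),\qquad d_0\le K_\lambda(s;W)+R_0,\qquad K_\lambda(x_{i+1};W')\le R_{i+1}+d_{i+1}.
\]
The first is Theorem \ref{thm:size}(b) with $b=\lambda u$. The second holds on $E_0$. The third holds on the analogue of $E_{i+1}$ for $W'$. Together they give
\[
K_\lambda(x_{i+1};W')\le19M^2q_i\,K_\lambda(s;W).
\]
Let $z=2\sqrt{\log(19M^2/\epsilon)}\le CL$, and take the least $i$ with $s_0+i\ge(s_0^2+y^2+z^2)^{1/2}$. Then $19M^2q_i\le\epsilon e^{-y^2/4}$ and $x_{i+1}\le\sqrt{s^2+y^2}+2a+z+7$. The theorem follows because $K_\lambda(t;W')$ is non-increasing in $t$. \hfill$\square$

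\subsection{Proof of Theorem \ref{thm:main}}

Apply Theorem \ref{thm:self} with $\epsilon^3$ in place of $\epsilon$. We can then fix $C_*\ge2$ so that, in every dimension up to $p$,
\begin{equation}\label{star}
P\big\{K_\lambda(\sqrt{s^2+y^2}+\Delta;W')>\epsilon e^{-y^2/4}K_\lambda(s;W)\big\}\le\epsilon^3 .
\end{equation}
Taking $y=0$ and $W'$ independent of $W$ gives, for every $x\ge0$,
\begin{equation}\label{two}
P\{K_\lambda(s;W)\le x\}\cdot P\{K_\lambda(s+\Delta;W)>\epsilon x\}\le\epsilon^3 .
\end{equation}
Let $m=p\pi$, and note that $|\mathbb T|\le T_0+2\le3/(2\epsilon)$.

We first prove the lower bound property. It is trivial if $I_0$ is empty, because $\hp\le1$. Otherwise, let $Z^0$ be the Gaussian vector $(Z_j)_{j\in I_0}$. For all $\lambda$ and $t$, $|K_\lambda(t;Z)-K_\lambda(t;Z^0)|\le m$. Use (\ref{star}) with $y=0$ and with both vectors equal to $Z^0$. Except with probability $2|\mathbb T|\epsilon^3\le\epsilon$, for both values of $\lambda$ and all $s\in\mathbb T$,
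\[
K_\lambda(s+2\Delta;Z)\le\epsilon K_\lambda(s+\Delta;Z^0)+m\le\epsilon K_\lambda(s+\Delta;Z)+(1+\epsilon)m .
\]
This says that $\hp\le\pi$.

For the second claim, choose $\lambda\in\{0,p\}$ with $\tau_\lambda=\tau$. Let $s=\lfloor\tau\rfloor+1\in\mathbb T$ and $t=s+2\Delta\le\tau+3\Delta$. By (\ref{tau}) and (\ref{two}), $K_\lambda(s+\Delta;W)\le\epsilon m$, except with probability $2\epsilon^3$. By Markov's inequality, $\#\{j\in I_1:|W_j|>t\}\le\epsilon m$, except with probability $u(2\Delta)/\epsilon\le\epsilon^7$. When both bounds hold,
\[
K_\lambda(s+\Delta;Z)\le(1+\epsilon)m,\qquad K_\lambda(t;Z)\ge N(t;Z)-\lambda u(t)\ge pS(t)-2\epsilon m .
\]
Substituting into (\ref{est}) gives $\hp\ge S(t)-4\epsilon\pi\ge S(\tau+3\Delta)-4\epsilon\pi$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:converse} and Corollary \ref{cor:oracle}}

Let $m=p\pi$ and $T=\tau_p-2\Delta\ge1$. By (\ref{tau}), $P\{K_p(T+\Delta;W)>m\}>1/2$. So (\ref{two}) gives $P\{K_p(T;W)\le m/\epsilon\}\le2\epsilon^3<1/2$. On the other hand, $K_p(T;W)\le pc\,\delta(T)$ with probability at least $1/2$. Therefore $\epsilon c\,\delta(T)>\pi$.

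On the event $V_\delta\le(1-\epsilon)c$, for all $t>0$,
\[
N(t;Z)/p-u(t)-c\,\delta(t)\le S(t)-\epsilon c\,\delta(t).
\]
The right side is negative for $t\le T$. For $t>T$ it is at most $S(T)$, and $1-u(t)>2/3$. Hence $\hat\pi_{\delta,c}\le\frac32S(T)$ on this event, which proves the theorem.

For the corollary, suppose that $A<\tau_p-3\Delta$ along a subsequence. Then $T\ge1$ and $\E S(T)\le\pi u(\Delta)=o(\pi)$. By the theorem, a regular estimator is at most $\pi/2$ with probability at least $1/2-o(1)$. This contradicts its consistency. So $A+7\Delta\ge\tau+4\Delta$ for all large $p$. At any intensity of at least $\tau+4\Delta$ we have $\E[\pi-S(\tau+3\Delta)]\le\pi u(\Delta)=o(\pi)$, and Theorem \ref{thm:main} shows that $\hp$ is consistent. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:examples}}

By the last step above, it is enough to find $q\in(0,r)$ such that $\tau\le t:=\sqrt{2q\log p}$ for large $p$.

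Divide $(t,\infty)$ into dyadic intervals as in the proof of Theorem \ref{thm:size}(a), and let $N_I=\#\{j:|W_j|\in I\}$. The argument for (\ref{chain}), with $N_I-\E N_I$ in place of $F_I$, gives
\begin{equation}\label{chain2}
\E K_p(t;W)\le\sum_{k=0}^J\Big(\sum_{I\text{ at level }k}\Var N_I\Big)^{1/2}+u(t).
\end{equation}

(a) A centered even function has no Hermite terms of degree below two. So (G4) gives $\Var N_I\le\|\Sigma\|_F^2\,2^{-k}u(t)$ at level $k$. Hence, for every $t\ge0$,
\begin{equation}\label{frob}
\E K_p(t;W)\le(J+2)\,\|\Sigma\|_F\,e^{-t^2/4}.
\end{equation}
This is $o(p\pi)$ if $q>2\gamma-\eta$, and then $\tau_p\le t$. If $q>\gamma$, then $\E K_0(t;W)=p\,u(t)=o(p\pi)$, and so $\tau_0\le t$.

(b) Let $i\ne j$ lie in the same block. If $|W_i|$ and $|W_j|$ both exceed $t$, then one of $|W_i\pm W_j|$ exceeds $2t$. This has probability at most $2e^{-t^2/(1+\rho)}$. So at every level,
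\[
\sum_I\Var N_I\le p^{1-q}+2p^{2-\eta-2q/(1+\rho)} .
\]
By (\ref{chain2}), $\tau_p\le t$ when $q>\max\{2\gamma-1,(1+\rho)(\gamma-\eta/2)\}$.

(c) Write $W_j=\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_j$ with independent standard normal variables. Conditioning on $\zeta_0$ gives $N(t)=O_P(p^{1-q/(1-\rho)+o(1)})$. Hence $\tau_0\le t$ if $q>(1-\rho)\gamma$.

For the last claim, take instead $r<q<\gamma$. The same bound gives $N(t)=o_P(p\,u(t))$. So with probability tending to one, $K_p(t;W)\ge p\,u(t)/2\gg p\pi$. Thus $\tau_p\ge t>A+3\Delta$ for large $p$, and the proof of Corollary \ref{cor:oracle} shows that no regular estimator is consistent. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:lower}}

For (a), choose $\eta'\in(\gamma,1]$ with $\eta\le\eta'<2\gamma-r$. Let $n\to\infty$ and $p=n\lfloor n^{1/\eta'-1}\rfloor$, so that $n\ge p^{\eta'}$ and $n=p^{\eta'+o(1)}$. For (b), take $n=p$.

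Put $q=p^{-\gamma}$ and $X_i=AB_i+\zeta_i$ for $i\le n$, with independent $B_i\sim\mathrm{Bernoulli}(q)$ and $\zeta_i\sim N(0,1)$. Form $Z$ by repeating each $X_i$ exactly $p/n$ times. Given the $B_i$, this is model (\ref{shift}) with $\bar\rho_\Sigma=1/n$. Since $nq\to\infty$, we have $\pi/q\to1$ in probability.

Let $\mathcal J=\{i:B_i=1,\ |\zeta_i|>1\}$. Then $|\mathcal J|/(nq)\to u(1)<1/3$ in probability. Given $\mathcal J$, the $X_i$ are independent, and those outside $\mathcal J$ have density
\[
\tilde\phi=\frac{1-q+q\ell}{1-q\,u(1)}\,\phi,\qquad \ell(x)=1\{|x-A|\le1\}\frac{\phi(x-A)}{\phi(x)}\le e^{A^2/2+A}=p^{r+o(1)} .
\]

In case (a), $n\chi^2(\tilde\phi,\phi)\le p^{\eta'-2\gamma+r+o(1)}\to0$. So the law of $Z$ given $\mathcal J$ is within $o(1)$ in total variation of a model (\ref{model}) whose signals are the blocks in $\mathcal J$. Validity gives $P(\tilde\pi>|\mathcal J|/n)\le\alpha+o(1)$.

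In case (b), $\tilde\phi\le2\phi$ for large $p$. The equal mixture of the product laws with marginal densities $\tilde\phi$ and $2\phi-\tilde\phi$ has standard normal marginals. Validity for this law gives $P(\tilde\pi>|\mathcal J|/n)\le2\alpha$.

In both cases $\tilde\pi\le\pi/2$ with probability bounded away from zero. The same is then true for some nonrandom choice of the $B_i$ with $\pi\sim q$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:test}}

By (\ref{star}) with $s=0$ and $W'=W$, the level is at most $|\mathbb T|\epsilon^3\le\epsilon$.

If $r>r_0(\gamma)$, there is $q\in(0,1)$ with
\[
\nu:=1-\gamma-(\sqrt q-\sqrt r)_+^2>(1-q)/2 .
\]
Indeed, take $q=4r$ when $r<1/4$, and take $q$ close to one otherwise. Let $y=\lfloor\sqrt{2q\log p}\rfloor\in\mathbb T$ and $t=y+\Delta$. Then $\E N(t;Z)-p\,u(t)=p^{\nu+o(1)}$.

By Schur's product theorem, every positive integer entrywise power of $\Sigma$ has operator norm at most $\|\Sigma\|_{op}$. So (G4) gives
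\[
\Var N(t;Z)\le\|\Sigma\|_{op}\,\E N(t;Z)\le p^{\max\{1-q,\,\nu\}+o(1)} .
\]
Since $2\nu>\max\{1-q,\nu\}$, Chebyshev's inequality shows that $K_p(t;Z)\ge p^{\nu+o(1)}$ with probability tending to one.

By (\ref{frob}), the bound $\|\Sigma\|_F^2\le p\|\Sigma\|_{op}$ and $\gamma>1/2$,
\[
K_p(0;Z)\le K_p(0;W)+p\pi=O_P(p^{1/2+o(1)}).
\]
The right side of (\ref{test}) is therefore $O_P(p^{(1-q)/2+o(1)})$, and the test rejects with probability tending to one. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Azriel and Schwartzman(2015)]{AS15} Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.

\bibitem[Bai and Jeng(2025)]{BJ25} Bai, J. and Jeng, X. J. (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.

\bibitem[Blanchard et al.(2020)]{BNR20} Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. \emph{Ann. Statist.} 48, 1281--1303.

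\bibitem[Borell(1975)]{Bor75} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

\bibitem[Cai et al.(2007)]{CJL07} Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. \emph{Ann. Statist.} 35, 2421--2449.

\bibitem[Carbery and Wright(2001)]{CW01} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.

\bibitem[Delattre and Roquain(2016)]{DR16} Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324.

\bibitem[Donoho and Jin(2004)]{DJ04} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

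\bibitem[Efron(2007)]{Efron07} Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.

\bibitem[Huo and Shimizu(2023)]{HS23} Huo, W. and Shimizu, Y. (2023). A tail estimate for empirical processes of multivariate Gaussian under general dependence. arXiv:2303.11635.

\bibitem[Ingster(1997)]{Ing97} Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

\bibitem[Jeng(2023)]{Jeng23} Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. \emph{Electron. J. Stat.} 17, 950--979. arXiv:2102.09053.

\bibitem[Meinshausen and B\"uhlmann(2005)]{MB05} Meinshausen, N. and B\"uhlmann, P. (2005). Lower bounds for the number of false null hypotheses for multiple testing of associations under general dependence structures. \emph{Biometrika} 92, 893--907.

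\bibitem[Meinshausen and Rice(2006)]{MR06} Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.

\bibitem[Nualart(2006)]{Nua06} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

\bibitem[Pisier(1986)]{Pis86} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.

\bibitem[Schwartzman(2010)]{Sch10} Schwartzman, A. (2010). Comment on ``Correlated $z$-values and the accuracy of large-scale statistical estimates''. \emph{J. Amer. Statist. Assoc.} 105, 1059--1063.

\bibitem[Sun and Stephens(2018)]{SS18} Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

\bibitem[Wei(2026)]{Wei26} Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

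\end{thebibliography}

\end{document}
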